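# A counting proof of the treewidth bounds for the Sherali-Adams and Lasserre relaxations of 0-1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system of polynomial inequalities of degree at most $w$ in 0-1 variables, whose hypergraph has treewidth $t$. Wainwright and Jordan showed that the convex hull of its solutions is described exactly by the Sherali-Adams relaxation of order $t+1$, and by the Lasserre relaxation of order $t+\lceil w/2\rceil$. The usual proofs build a global distribution by induction along a tree decomposition. We replace this construction with one inequality between a number of unknowns and a number of equations, and treat both hierarchies at once. We also show that both bounds are attained whenever $1\le w\le t+1$, using the stability of positive definiteness under small perturbations. The proofs need only elementary linear algebra and the fact that a polytope is the convex hull of its extreme points.

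**Keywords:** 0-1 programming; lift-and-project; Sherali-Adams hierarchy; Lasserre hierarchy; extreme points; treewidth.

## 1 Introduction

Let $P$ be the convex hull of the points of $\{0,1\}^n$ that satisfy a list of polynomial inequalities. The hierarchies of Sherali and Adams (SA) [15] and of Lasserre (LS) [8] approximate $P$ from outside by introducing variables for products of coordinates. The first order at which a hierarchy reaches $P$ is called its *rank*. Wainwright and Jordan [17] bounded both ranks in terms of the treewidth of the hypergraph that records which variables share a constraint.

The substance of their theorem is that distributions on the bags of a tree decomposition, if they agree on overlaps, are the marginals of one global distribution. This fact goes back to Vorob'ev [16], and in [17] it is taken from the junction tree theorem [12]. The simplest earlier proof that we know samples one bag at a time, conditionally on the variables already sampled. An induction then shows that each conditional distribution is well defined and that each bag receives the right marginal. This argument is written out by Chlamtac, Krauthgamer and Raghavendra [3, Lemma 3.3], and it remains in use [5, Theorem 8.1].

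Several other treatments exist. Laurent [11, Section 8] and Bienstock and Muñoz [1] derive smaller exact formulations. Kolman and Koutecký [6] prove integrality of essentially the polytope used below, by an induction over the join, introduce and forget nodes of a nice tree decomposition. On the dual side, one can extend an optimal labeling node by node [14, Section 6.3], or split a positive polynomial into positive local pieces one block at a time [4].

This paper proves the theorem without any such recursive construction. At an extreme point of the polytope of consistent local distributions, there are at most as many positive coordinates as equations involving them. Choose any bag as the root. Each consistency equation in this count can be charged to its own positive coordinate outside the root. Only the normalization equation remains, so the root has only one positive coordinate. Since the root was arbitrary, the extreme point is integral.

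The remaining steps are also short. One argument covers both hierarchies, so we need neither their exactness at the top order nor Laurent's comparison theorem [10], both of which are invoked in [17]. For sharpness we use the instance of Kurpisz, Leppänen and Mastrolilli [7], extended to higher degrees, and replace their eigenvalue analysis with a perturbation argument.

Counting at an extreme point is a classical technique, familiar from Birkhoff's theorem and from iterative rounding [9]. Rank conditions have also been used to describe the fractional extreme points of related polytopes [2, 13]. We have not seen the count with an arbitrary root used to prove the local-to-global step. The treewidth bounds are due to Wainwright and Jordan, and our contribution is the proof.

## 2 The two hierarchies

We follow the notation of [10, 17] and number the orders as in [17].

### 2.1 Notation

Let $\mathcal V=\{1,\dots,n\}$. Every function $f:\{0,1\}^n\to\mathbb R$ has a unique multilinear expansion

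$$f(x)=\sum_{I\subseteq\mathcal V}f[I]\,x[I],\qquad x[I]:=\prod_{i\in I}x_i .$$

We write $\deg f$ for the degree of this expansion, and $\mathcal V[f]$ for the set of variables occurring in it. Products are taken as functions on $\{0,1\}^n$, so that $x[I]\,x[J]=x[I\cup J]$.

For $U\subseteq\mathcal V$, let $x_U$ be the restriction of $x$ to $U$. Given an assignment $a\in\{0,1\}^U$, the indicator of the event $x_U=a$ is

$$\chi_a(x):=\prod_{i\in U:\,a_i=1}x_i\prod_{i\in U:\,a_i=0}(1-x_i).$$

These indicators satisfy $\chi_a^2=\chi_a$, have degree $|U|$, and span the functions of $x_U$.

Fix multilinear polynomials $g_1,\dots,g_m$, and define

$$K:=\{x\in[0,1]^n\mid g_\ell(x)\ge0\text{ for all }\ell\},\qquad P:=\operatorname{conv}\big(K\cap\{0,1\}^n\big).$$

The set $P$ may be empty. Put $v_\ell:=\lceil\deg(g_\ell)/2\rceil$ and $v:=\max_\ell v_\ell$.

### 2.2 Moment matrices

A vector $y=(y[I])_{I\subseteq\mathcal V}$ defines a linear functional $\Lambda_y(f):=\sum_I f[I]\,y[I]$. For a polynomial $g$, let $M[g*y]$ be the matrix indexed by subsets of $\mathcal V$ with entries

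$$\big(M[g*y]\big)_{IJ}:=\sum_{U\subseteq\mathcal V}g[U]\,y[I\cup J\cup U]=\Lambda_y\big(g\,x[I]\,x[J]\big).$$

For $g=1$ we write $M[y]$. Identifying $f$ with its coefficient vector, we obtain

$$f^{\mathsf T}M[g*y]\,f=\Lambda_y(gf^2).\tag{1}$$

For an integer $s$, the symbol $M_s$ denotes the principal submatrix indexed by sets of size at most $s$. For a set $U$, the symbol $M_U$ denotes the principal submatrix indexed by subsets of $U$.

### 2.3 Lasserre and Sherali-Adams relaxations

For $q\ge v-1$, the *Lasserre relaxation* $L_q(K)$ consists of the points $(y[1],\dots,y[n])$ arising from vectors $y$ with $y[\emptyset]=1$ and

$$M_{q+1}[y]\succeq0,\qquad M_{q+1-v_\ell}[g_\ell*y]\succeq0\quad\text{for all }\ell.\tag{2}$$

For $0\le q\le n$, the *Sherali-Adams relaxation* $S_q(K)$ is defined in the same way, with (2) replaced by

$$\begin{aligned}M_W[y]&\succeq0&&\text{for all }W\text{ with }|W|=\min(q+1,n),\\ M_U[g_\ell*y]&\succeq0&&\text{for all }\ell\text{ and all }U\text{ with }|U|=q.\end{aligned}\tag{3}$$

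In [17], the vector $y$ is truncated by dropping high-order coordinates that occur in none of these matrices. This does not change the relaxations.

Both sequences decrease with $q$, since each matrix at one order is a principal submatrix of a matrix at the next. Every relaxation also contains $P$. Indeed, for $u\in K\cap\{0,1\}^n$, the choice $y[I]=u[I]$ gives $\Lambda_y(f)=f(u)$. This $y$ satisfies (2) and (3) by (1), and the relaxations are convex.

## 3 Tree decompositions and local marginals

### 3.1 Treewidth

**Definition 1.** A *tree decomposition* of a hypergraph on $\mathcal V$ is a tree $\mathcal T$ with nodes $1,\dots,d$, together with *bags* $E_1,\dots,E_d\subseteq\mathcal V$, such that:

(a) each vertex and each hyperedge lies in some bag;

(b) $E_\alpha\cap E_\beta\subseteq E_\gamma$ whenever $\gamma$ lies on the path from $\alpha$ to $\beta$ (*running intersection*).

Its *width* is $\max_\alpha|E_\alpha|-1$. The *treewidth* of the hypergraph is the least width of a tree decomposition.

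This is the standard form of the definition given in [17] through covering hypertrees. The subsets of the bags are the hyperedges of such a hypertree, and a vertex in no hyperedge can be given a singleton bag.

### 3.2 The local polytope

Fix a tree decomposition, and introduce an unknown $p_\alpha(a)$ for each node $\alpha$ and each $a\in\{0,1\}^{E_\alpha}$.

**Definition 2.** The *local polytope* $Q$ is the set of nonnegative vectors $p$ that satisfy the single normalization equation

$$\sum_a p_1(a)=1\tag{4}$$

and the following consistency equations. For each edge $\{\alpha,\beta\}$ of $\mathcal T$, with $R:=E_\alpha\cap E_\beta$,

$$\sum_{a:\,a_R=c}p_\alpha(a)=\sum_{b:\,b_R=c}p_\beta(b)\qquad\text{for all }c\in\{0,1\}^R.\tag{5}$$

When $R$ is empty, (5) is one equation, indexed by the empty assignment. Summing (5) over $c$ shows that adjacent nodes carry the same total mass. Hence each $p_\alpha$ is a probability distribution, and $Q$ is bounded.

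Every $u\in\{0,1\}^n$ gives a point $p^u\in Q$, defined by $p^u_\alpha(a):=\chi_a(u)$.

## 4 Exactness by counting

### 4.1 Statement of the theorem

The *canonical hypergraph* of the system $(g_1,\dots,g_m)$ has vertex set $\mathcal V$. Its hyperedges are the sets $\mathcal V[g_\ell]$ and their subsets.

**Theorem 1.** *Suppose that the canonical hypergraph of $(g_1,\dots,g_m)$ has treewidth $t$. Then:*

*(a) $S_{t+1}(K)=P$.*

*(b) $L_{t+v}(K)=P$.*

*Moreover, for all integers $t\ge0$ and $1\le w\le t+1$, there is a system of treewidth $t$, with all constraints of degree $w$, for which $S_t(K)\ne P$ and $L_{t+v-1}(K)\ne P$.*

**Remark.** This is Theorem 1 of [17], with the addition that the degree of the extremal system may be prescribed. Degrees above $t+1$ cannot occur, because each set $\mathcal V[g_\ell]$ lies in a bag.

### 4.2 Proof of Theorem 1

The tree structure enters through one lemma.

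**Lemma 1 (Extreme points).** *Every extreme point of $Q$ equals $p^u$ for some $u\in\{0,1\}^n$.*

*Proof.* Let $p$ be an extreme point, and let $k_\alpha$ be the number of positive entries of $p_\alpha$. Call an equation in (4)–(5) *live* if it involves a positive entry of $p$. There are at most as many positive entries as live equations. Otherwise the homogeneous version of (4)–(5) would have a solution $z\ne0$ supported on the positive entries, and both $p+\delta z$ and $p-\delta z$ would lie in $Q$ for small $\delta>0$.

Root $\mathcal T$ at any node $\rho$, and consider the edge from a node $\beta\ne\rho$ to its parent. Both sides of a live equation of this edge are positive, so the equation involves a positive entry of $p_\beta$. Each entry of $p_\beta$ occurs in only one equation of the edge. The edge therefore has at most $k_\beta$ live equations. Summing over the edges and adding equation (4) gives

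$$\sum_{\beta}k_\beta\;\le\;1+\sum_{\beta\ne\rho}k_\beta ,\tag{6}$$

that is, $k_\rho\le1$.

Since $\rho$ was arbitrary, each $p_\alpha$ is the unit mass at one assignment. The assignments of adjacent bags agree on shared variables by (5), and then those of any two bags agree by running intersection. They are thus the restrictions of a single $u\in\{0,1\}^n$. □

**Parts (a) and (b).** Let $y$, with $y[\emptyset]=1$, satisfy either (3) with $q=t+1$ or (2) with $q=t+v$. We must show that $(y[1],\dots,y[n])\in P$.

Take a tree decomposition of width $t$. For each bag $E$, the matrices $M_E[y]$ and $M_E[g_\ell*y]$ are principal submatrices of matrices assumed to be positive semidefinite. This holds because $|E|\le t+1$, while $t+1\le\min(t+2,n)$ in the SA case and $t+1\le t+v+1-v_\ell$ in the LS case. Applying (1) to $f=\chi_a=\chi_a^2$ gives

$$\Lambda_y(\chi_a)\ge0\quad\text{and}\quad\Lambda_y(g_\ell\chi_a)\ge0\qquad\text{for all }a\in\{0,1\}^E\text{ and all }\ell.\tag{7}$$

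Set $p_\alpha(a):=\Lambda_y(\chi_a)$. By linearity, the left side of (4) is $\Lambda_y(1)=1$, and both sides of (5) are $\Lambda_y(\chi_c)$. Thus $p\in Q$, and by Lemma 1 it is a convex combination $p=\sum_u\lambda_u\,p^u$. In other words,

$$\Lambda_y(f)=\sum_{u\in\{0,1\}^n}\lambda_u\,f(u)\tag{8}$$

whenever $f$ is the indicator of an assignment to a bag. By linearity, (8) holds for every function of the variables in one bag. Taking $f=x_i$ for each $i$ yields $(y[1],\dots,y[n])=\sum_u\lambda_u\,u$.

It remains to check that $\lambda_u>0$ implies $g_\ell(u)\ge0$ for each $\ell$. Let $a$ be the restriction of $u$ to a bag containing $\mathcal V[g_\ell]$, so that $g_\ell\chi_a=g_\ell(u)\chi_a$. Then (7) gives $g_\ell(u)\Lambda_y(\chi_a)\ge0$, and (8) gives $\Lambda_y(\chi_a)\ge\lambda_u>0$. Hence $g_\ell(u)\ge0$, which proves both parts.

**Sharpness.** Let $n=t+1$. For each $u\in\{0,1\}^n$, let $h_u(x)$ be the $w$-th power of the Hamming distance from $x$ to $u$. Impose the $2^n$ constraints

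$$g_u:=h_u-\varepsilon\ \ge\ 0,$$

with $\varepsilon>0$ to be chosen. The distance is affine in $x$ with linear coefficients $\pm1$, so each monomial $x[I]$ with $|I|=w$ has coefficient $\pm w!$ in $h_u$. Thus $g_u$ has degree $w$ and involves all $n$ variables, and the treewidth is $t$. Since $g_u(u)<0$ for every $u$, the polytope $P$ is empty.

Let $y[I]:=2^{-|I|}$. Then $\Lambda_y$ is the average over $\{0,1\}^n$, and $M[y]\succeq0$ by (1). A nonzero function $f$ of degree at most $t$ is nonzero at some point other than $u$, since otherwise it would be a multiple of $\chi_u$, which has degree $t+1$. As $h_u$ vanishes at $u$ and is positive elsewhere, $\Lambda_y(h_uf^2)>0$. By (1), the matrix $M_t[h_u*y]$ is therefore positive definite. For small enough $\varepsilon$, so are all of the finitely many matrices

$$M_t[g_u*y]=M_t[h_u*y]-\varepsilon M_t[y].$$

Hence $y$ satisfies (2) with $q=t+v-1$ and (3) with $q=t$. Both relaxations contain $(\tfrac12,\dots,\tfrac12)$, and so neither equals $P$. □

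### 4.3 What the proof uses

The proof of exactness needs $M_E[y]\succeq0$ only for the bags $E$. For each $\ell$, it needs $M_E[g_\ell*y]\succeq0$ only for one bag containing $\mathcal V[g_\ell]$. It therefore also yields the reduced set of constraints noted in [17, Section 4.3].

The passage from moments to local distributions in (7) is standard [10, 15]. The simplification lies in what follows it. The count (6) involves no traversal of the bags, no conditional probabilities or events of probability zero, no normal form for the decomposition, and no duality. It does not provide the junction tree product formula for the weights $\lambda_u$, but the theorem does not call for that formula.

For $w=1$, the extremal system and the uniform moment vector are those of [7, Section 4.2.2]. There, the explicit value $\varepsilon=2^{-(n+1)}$ is obtained by analyzing the eigenvalues of a rank-one perturbation of a diagonal matrix. Sharpness requires only that some $\varepsilon>0$ work, which is why no calculation is needed here. The same system with $\varepsilon=\tfrac12$ is Laurent's example for the SA hierarchy [10]. It is quoted in [17], where no explicit instance is verified for the LS bound.

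## 5 Examples

### 5.1 Polynomial cost functions

Let $g_0$ be a multilinear cost function. Enlarge the canonical hypergraph by one hyperedge $I$ for each monomial $x[I]$ of $g_0$, and let $t$ be the treewidth of the result. Run the proof above with a decomposition of the enlarged hypergraph. Then (8) holds for every monomial of $g_0$, so $\Lambda_y(g_0)$ is an average of values of $g_0$ at feasible 0-1 points.

Consequently, minimizing $\Lambda_y(g_0)$ at SA order $t+1$, or at LS order $t+v$, gives the exact optimal value. For an unconstrained quadratic program, $t$ is the treewidth of the graph of nonzero quadratic coefficients. This recovers the variant stated in [17, Section 5.1].

### 5.2 A cycle of bags

To see where the count needs a tree, join the bags $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ in a triangle. On each bag, place mass $\tfrac12$ on each of the assignments $(0,1)$ and $(1,0)$. Equations (4) and (5) hold. Yet this point is not a convex combination of points $p^u$, because three bits cannot be pairwise different.

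After a root is chosen, two of the edges can be charged to the other two nodes. The third edge adds two live equations to the right side of (6), and the conclusion $k_\rho\le1$ is lost.

## 6 Conclusion

The treewidth bounds for the SA and LS relaxations of a 0-1 polynomial system follow from counting the positive coordinates of an extreme point. The count works because, for every choice of root, the edges of a tree correspond bijectively to the remaining nodes. The bounds are attained because a polynomial of degree less than $n$ cannot be supported on exactly one point of $\{0,1\}^n$.
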